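# Limits on the Speedup of Decentralized Frank-Wolfe Methods for Monotone DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much $n$ nodes can speed up smooth monotone DR-submodular maximization when the feasible set is accessible only through a linear optimization oracle with relative error $\delta$. Let $d$ be the dimension, and let $\kappa\ge1$ bound $LR^2/\mathrm{OPT}$, where $L$ is the smoothness constant and $R$ is the radius of the feasible set. Suppose that a randomized method reaches a fixed approximation ratio with $B$ communication rounds and $K$ sequential oracle calls per node and round. We prove that $BK=\tilde\Omega(\min\{\kappa,(\delta+1/B)^2d\})$. In particular, the $\mathcal O(1/\epsilon)$ iteration bound of decentralized gradient tracking Frank-Wolfe is optimal in high dimension, for every $n$.

For methods with one call per node and iteration, we also give a matching algorithm. For a fixed ratio below $1-1/e$, sufficiently small $\delta$, unrestricted message sizes and networks of polylogarithmic diameter, the optimal number of iterations is
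$$\tilde\Theta\big(k/n+\min\{k,\ d^{1/3}+\delta^2d\}\big),\qquad k=\min\{\kappa,d\}.$$

## 1 Introduction

We consider the problem
$$\mathrm{OPT}=\max_{x\in\mathcal C}F(x),\qquad F=\frac1n\sum_{i=1}^nF_i.\tag{1}$$
Here $F_i$ is a smooth monotone DR-submodular function held by node $i$ of a network, and $\mathcal C\subset\mathbb R^d_+$ is compact and convex.

Xie et al. (2019) solve (1) by combining Frank-Wolfe steps with gradient tracking. In an iteration of their method DeGTFW, every node solves one linear program over $\mathcal C$ and talks to its neighbors. After $T$ iterations the value is $(1-1/e)\mathrm{OPT}-\mathcal O(1/T)$. Their stochastic method DeSGTFW has the same error up to a factor $\log T$.

These bounds leave two questions. The **first** concerns computation. The network solves $nT$ linear programs, yet its rate is that of one machine solving $T$ of them (Bian et al., 2017). The classical Frank-Wolfe lower bound only excludes errors below order $1/(nT)$. Can the other linear programs be put to use? The **second** concerns the conditions for such a speedup. How often must the nodes communicate, and how accurately must they solve their linear programs?

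We study these questions for arbitrary randomized methods that access $\mathcal C$ only through linear programs. With $\kappa$, $k$ and $\delta$ as in the abstract, our results are the following.

1. **A lower bound on every network.** Any fixed ratio requires $BK=\Omega(\min\{\kappa,(\delta+1/B)^2d/\ln(2nd)\})$, even if every node knows $F$ (Theorem 1). So a fixed oracle error $\delta>0$ forces $\tilde\Omega(k)$ sequential calls in every dimension. A polylogarithmic number of communication rounds has the same effect.
2. **Optimality of the $1/T$ rate.** Every method with feasible outputs and one call per node and iteration has expected error $\Omega(LR^2/T)$ on some instance of dimension $\mathcal O(T^3\ln(2nT))$ (Corollary 1).
3. **The optimal speedup.** Fix a ratio below $1-1/e$, let $\delta$ be small enough, and allow unrestricted messages on a network of polylogarithmic diameter. Then a new method, DePFW, or plain Frank-Wolfe matches the lower bounds for $K=1$ up to logarithmic factors (Theorems 2 and 3). When $\kappa\ge d$, the best speedup over one machine is
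$$\tilde\Theta\big(\min\{n,\ d^{2/3},\ \delta^{-2}\}\big).$$

Thus an oracle error $\delta$, which costs ordinary Frank-Wolfe only $\mathcal O(\delta)$ in the ratio, limits the speedup of any network to $\tilde{\mathcal O}(\delta^{-2})$.

The lower bound concerns the oracle time $BK$. It does not bound communication alone when $K$ is unlimited. For $K>1$ we do not prove a matching upper bound in general.

## 2 Related Work

**Decentralized DR-submodular maximization.** Mokhtari et al. (2018) introduced problem (1) and solved it in $\mathcal O(1/\epsilon^2)$ iterations. Xie et al. (2019) reduced this to $\mathcal O(1/\epsilon)$. Gao et al. (2021) improved the stochastic sample complexity by variance reduction. These works do not obtain a speedup in the number of linear programs per node. Lower bounds on adaptive complexity, such as those of Li et al. (2020), hide the objective and reveal the constraint. We do the reverse.

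**Linear optimization oracles.** The sparsity argument of Jaggi (2013) and Lan (2013) bounds the total number of calls. Grimmer and Liu (2026) and Pokutta (2026) give sequential lower bounds for strongly convex and smooth sets. Bellet et al. (2015) bound the communication needed when the vertices of $\mathcal C$ are divided among the nodes. The closest algorithm is that of Dubois-Taine et al. (2022), who accelerate convex Frank-Wolfe with parallel perturbed calls. Their constants depend on the dimension. Corollary 1 shows that some such dependence is necessary.

**Parallel convex optimization.** Hiding random layers behind one another goes back to Karp et al. (1988) and Nemirovski (1994); see also Diakonikolas and Guzmán (2019). Woodworth et al. (2018) treat intermittent communication with gradient oracles. Chakrabarty et al. (2023) minimize $\ell_\infty$-Lipschitz convex functions to constant accuracy in $\tilde{\mathcal O}(d^{1/3})$ rounds, matching Nemirovski's bound. By duality, these results suggest our term $d^{1/3}$. Our main additions are the dependence on the oracle error, the treatment of adaptive local calls, and a DR-submodular algorithm that is optimal in $\kappa,d,n,\delta$ together.

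Our algorithm borrows the following ideas:

- Gaussian reweighting (Carmon et al., 2023) and $\ell_\infty$ smoothing (Chakrabarty et al., 2023);
- perturbed leaders (Kalai and Vempala, 2005) and sliding (Lan, 2016);
- limited momentum for inexact oracles (Devolder et al., 2013);
- decreasing thresholds (Badanidiyuru and Vondrák, 2014) and exponential weights (Freund and Schapire, 1997).

Table 1: Iterations needed for a fixed ratio below $1-1/e$ on a network with constant spectral gap.

| Source | Setting | Bound |
|---|---|---|
| Xie et al. (2019) | $\delta=0$, gradient norms $\mathcal O(LR)$ | $\mathcal O(\kappa)$ |
| Dubois-Taine et al. (2022), Gaussian noise | $\delta=0$, concave $F$ | $\tilde{\mathcal O}(\kappa/n+\sqrt{\kappa d})$ |
| Sparsity argument | $\delta=0$ | $\Omega(k/n)$ |
| Theorem 3 | small $\delta\ge0$, unrestricted messages | $\tilde\Theta(k/n+\min\{k,d^{1/3}+\delta^2d\})$ |

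## 3 Notations and Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\Pi_Z$ is the projection onto $Z$. Inequalities between vectors and the operations $\wedge$, $\vee$, $c^+$, $|c|$ and $\circ$ (product) are coordinatewise. Tildes hide factors polylogarithmic in $n,d,\kappa$.

**DR-submodularity.** Let $\mathcal X=\{x:0\le x\le u\}$. A differentiable function $F:\mathcal X\to\mathbb R_+$ is monotone DR-submodular if $\nabla F(x)\ge\nabla F(x')\ge0$ whenever $x\le x'$.

**Assumption 1.** The function $F$ is monotone DR-submodular and $\nabla F$ is $L$-Lipschitz. The set $\mathcal C\subset\mathcal X$ is compact and convex, and $\|x\|\le R$ on $\mathcal C$. Moreover $0<LR^2\le\kappa\,\mathrm{OPT}$, where $\kappa\ge1$.

Write $h(c)=\max_{v\in\mathcal C}\langle c,v\rangle$. If $x^*$ is optimal and $b\in\mathcal X$, then
$$\mathrm{OPT}\le F(b\vee x^*)\le F(b)+\langle\nabla F(b),x^*\rangle\le F(b)+h(\nabla F(b)).\tag{2}$$

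**Assumption 2.** The linear oracle is a fixed measurable map $O:\mathbb R^d\to\mathcal C$ with $\langle c,O(c)\rangle\ge h(c)-\delta h(|c|)$, where $0\le\delta<1$.

For $c\ge0$ this is the usual $(1-\delta)$-approximation. Let $\mathcal I(d,\kappa,\delta)$ be the class of instances that satisfy both assumptions.

**Network Model.** The network is a connected graph on $n$ nodes, and $\Delta$ is one plus its diameter. The nodes know the graph and $d,u,L,R,\kappa,\delta$.

A *$(B,K)$-method* runs for $B$ rounds. In a round, each node makes up to $K$ adaptive calls to $O$, computes freely with its own $F_i$, and then sends arbitrary messages to its neighbors. The method *has ratio $\gamma$* if, on every instance, its output lies in $\mathcal C$ and has value at least $\gamma\,\mathrm{OPT}$ with probability at least $2/3$. In the lower bounds, the output may depend on everything that any node has seen.

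When $K=1$, a round is called an *iteration*. DeGTFW and DeSGTFW are $(T,1)$-methods. If their mixing matrix $W$ has second largest absolute eigenvalue $\beta$, then $\Delta=\mathcal O(\ln(2n)/(1-\beta))$, because $W^t$ is entrywise positive once $\beta^t<1/n$.

## 4 Layered Instances and the DePFW Algorithm

### 4.1 Layered Instances

Given $B,K,n,\delta$ and $\gamma\in(0,1]$, put
$$m=\Big\lceil\frac{16BK}\gamma\Big\rceil,\quad\theta=\max\Big\{\frac\delta2,\frac1{8B}\Big\},\quad\lambda=\ln(4nm^2),\quad s=\Big\lceil\frac{32\lambda}{\gamma^2\theta^2}\Big\rceil.\tag{3}$$
Arrange $16ms$ coordinates in $s$ rows of length $16m$. Every node has the concave objective
$$F(x)=\sum_{r,j}\phi(x_{rj}),\qquad\phi(t)=\frac{1-e^{-mt}}m,$$
on the box $[0,2\sqrt s]^{16ms}$. It is monotone DR-submodular with $L=m$.

**Feasible set.** Draw independent *blocks* $\chi_1,\dots,\chi_m$. Each is a 0/1 vector with a single 1 in each row, at independent uniform positions. The first $2BK$ blocks form layers $1,\dots,B$, in order, with $2K$ blocks each. The remaining blocks form layer $B+1$.

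If $\theta=1/(8B)$, the instance is *graded*, and a block $i$ in layer $t$ has height $a_i=2-(t-1)/B$. Otherwise it is *flat*, and all $a_i=1$. Define
$$\mathcal C_0=\Big\{x\ge0:\sum_r\Big(\sum_jx_{rj}\Big)^2\le\frac{\gamma^2s}{64}\Big\},\qquad\mathcal C_i=\{x:0\le x\le a_i\chi_i\},$$
and let $\mathcal C$ be the convex hull of $\mathcal C_0,\dots,\mathcal C_m$. This set is down-closed, and we may take $R=2\sqrt s$.

**Oracle.** The support function of $\mathcal C_i$ is $a_i\langle c^+,\chi_i\rangle$. That of $\mathcal C_0$ is
$$h_0(c)=\frac{\gamma\sqrt s}8\Big(\sum_r\max_j(c^+_{rj})^2\Big)^{1/2}.$$
Let $\mu(c)=\|c^+\|_1/(16m)$, which is the mean of $\langle c^+,\chi_i\rangle$. Block $i$ is *high* for $c$ if $\langle c^+,\chi_i\rangle>\mu(c)+\theta h_0(c)$. It is *low* if $\langle c^+,\chi_i\rangle<\mu(c)-\theta h_0(c)$.

The *score* of an index $i\in\{0,\dots,m\}$ is the support function of $\mathcal C_i$ at $c$, with one exception. In a flat instance, a block that is neither high nor low has score $\mu(c)$. The oracle selects the smallest index $i$ of highest score. It returns a maximizer over $\mathcal C_i$, chosen by a fixed measurable rule that depends only on $c$ and $\mathcal C_i$.

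Each layer hides the later ones. Graded instances achieve this through their heights, and flat instances through the permitted oracle error. A layer has $2K$ blocks so that no node can exhaust it within one round.

### 4.2 Decentralized Perturbed Frank-Wolfe

Fix $\epsilon\in(0,1/66]$ with $\delta\le\epsilon$. A designated leader runs Algorithm 1. It keeps a partial solution $x$, an auxiliary point $b\ge x$ that need not be feasible, and a bound $H\ge h(\nabla F(b))$.

In each trial it guesses a vector $p$ that should cover a good direction, and evaluates the gradient $y$ after a small move along $p$. It then solves the following game approximately:
$$\Psi(v,q)=\langle y-q,v\rangle+\langle q,p\rangle,\qquad v\in\mathcal C,\quad q\in\mathcal Q=\{0\le q\le y,\ \|q\|\le r\}.$$
Put
$$P(v)=\min_{q\in\mathcal Q}\Psi(v,q),\qquad U(q)=h(y-q)+\langle q,p\rangle.$$
Then $P(v)\le U(q)$ for all $v\in\mathcal C$ and $q\in\mathcal Q$. A *step* is a point $v\in\mathcal C$ with $P(v)\ge(1-33\epsilon)H$. A *certificate* is a point $q\in\mathcal Q$ with $U(q)\le(1-2\epsilon)H$. Steps raise the objective, and certificates allow $H$ to be lowered.

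**Algorithm 1: DePFW**

1. Set $I=\lceil\epsilon^{-1}\ln(2d)\rceil$, $J=\lceil\epsilon^{-1}\ln((2+\kappa)/\epsilon)\rceil$ and $\eta_0=\epsilon/(IJ)$.
2. Initialize $x=b=\rho=0$, $t=0$, $g=\nabla F(0)$, $v_0=O(g)$ and $H=\langle g,v_0\rangle/(1-\delta)$. Set $V=V_0=\max\{LR^2/\kappa,\ H/(2+\kappa)\}$.
3. While $t\le1-2\epsilon$ and $H>\epsilon V_0$, perform a trial:
   - Let $\pi$ be the distribution on the support of $g$ with $\pi_j\propto e^{\rho_j}$. Set $p_j=2H\pi_j/g_j$ on that support and $p_j=0$ elsewhere.
   - Set $\eta=\eta_0\min\{1,V/H\}$, $y=\nabla F(b+\eta(p\wedge u))$ and $r=\sqrt{2\eta LH}$. Call Algorithm 2.
   - On a step $v$, add $\eta v$ to both $x$ and $b$, add $\eta$ to $t$, and add $\eta H/2$ to $V$.
   - On a certificate $q$, add $\eta(p\wedge u)$ to $b$, and add $q_j/g_j$ to $\rho_j$ on the support of $g$. After every $I$-th certificate, set $g=\nabla F(b)$, $H=(1-\epsilon)H$ and $\rho=0$.
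4. Return $x+(1-t)v_0$.

Algorithm 2 uses the parameters
$$\ell=\sqrt{2\ln(2d)},\qquad A=\lfloor\min\{d^{1/3},\epsilon/\delta\}\rfloor,\qquad N=\Big\lceil\frac1A\Big(\frac k{\epsilon^2}+\frac{32\ell^2d}{\epsilon^3A^2}\Big)\Big\rceil,$$
$$M=AN,\qquad\nu=\frac{\epsilon M}\ell,\qquad\alpha=\frac d{\epsilon HM},\qquad\sigma_j=\min\Big\{y_j,\frac r{\sqrt d}\Big\},$$
where $\epsilon/0=\infty$. Let $Z=\{z:\sigma\circ z\in\mathcal Q,\ z_j=0\text{ if }\sigma_j=0\}$.

**Algorithm 2: Finding a step or a certificate**

1. Set $Y=z=0$. Process samples $\tau=1,\dots,M$ in phases. At the start of a phase, set $c=Y+N(y-\sigma\circ z)$ and $w=z$.
2. For each sample, draw $\xi_\tau\sim\mathcal N(0,I_d)$ and obtain $v_\tau=O(c+\nu\sigma\circ\xi_\tau)$. Set
$$w_\tau=w,\qquad\zeta_\tau=\tfrac N\nu(z-w_\tau),\qquad\omega_\tau=e^{\langle\zeta_\tau,\xi_\tau\rangle-\|\zeta_\tau\|^2/2},$$
$$f_\tau=\sigma\circ(p-\omega_\tau v_\tau),\qquad w=\Pi_Z(w_\tau-2\alpha f_\tau).$$
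3. If now $\|w-z\|>\nu/N$, the phase ends and is called *interrupted*. It also ends after $N$ samples, or when $\tau=M$. At its end, with sums over the phase, set
$$Y=Y+\sum_\tau(y-\sigma\circ w_\tau),\qquad z=\Pi_Z\Big(z-\alpha\sum_\tau f_\tau\Big).$$
4. After all $M$ samples, put $\bar v=\sum_\tau\omega_\tau v_\tau/\sum_\tau\omega_\tau$ and $\bar q=\frac1M\sum_\tau\sigma\circ w_\tau$.
5. Return $\bar v$ if it is a step. Otherwise return $\bar q$ if $\Psi(O(y-\bar q),\bar q)\le(1-3\epsilon)H$. If neither test passes, start again.

Within a phase, the queries do not depend on earlier answers. The leader therefore broadcasts $c$ and $\nu\sigma$, and every node streams back one fresh pair $(\xi,v)$ per iteration. The leader processes the pairs in a fixed order and discards those left over. A phase with $S$ samples takes $\mathcal O(S/n+\Delta)$ iterations. Collecting a global gradient or broadcasting the output takes $\mathcal O(\Delta)$ iterations.

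## 5 Complexity Analysis

We state the lemmas and theorems here and prove them in the Appendix.

### 5.1 Analysis of the Layered Instances

**Lemma 1.** *The oracle of Section 4.1 satisfies Assumption 2. Suppose that, for a query $c$, some block of a layer $t\le B$ is not low and no block of a later layer is high. Then the oracle does not select a block of a later layer.*

Let $O_t$ apply the same selection rule to index $0$ and layers $1,\dots,t$ only. The *truncated run* of a method answers the calls of round $t$ with $O_t$. The next lemma says that the whole network advances by at most one layer per round.

**Lemma 2.** *For every $(B,K)$-method, the true and truncated runs coincide with probability at least $31/32$.*

**Theorem 1.** *Let $m,s$ be as in (3), and let $\kappa\ge8m$ and $d\ge16ms$. For every $(B,K)$-method on $n$ nodes there is an instance in $\mathcal I(d,\kappa,\delta)$ on which it finds a feasible point of value at least $\gamma\,\mathrm{OPT}$ with probability less than $1/5$. The instance has identical concave local functions and a down-closed feasible set.*

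*Consequently, there is $c_\gamma>0$, depending only on $\gamma$, such that for all $d,\kappa,\delta$, every $(B,K)$-method with ratio $\gamma$ on $\mathcal I(d,\kappa,\delta)$ satisfies*
$$BK\ge c_\gamma\min\Big\{\kappa,\ \Big(\delta+\frac1B\Big)^2\frac d{\ln(2nd)}\Big\}.\tag{4}$$

**Corollary 1.** *For every $(T,1)$-method whose output $\hat x$ is always feasible, there is an instance with an exact oracle, $d=\mathcal O(T^3\ln(2nT))$ and $\|\nabla F_i(0)\|\le LR$, on which*
$$\mathbb E F(\hat x)\le\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{LR^2}{2300\,T}.$$

On these instances, Theorem 1 of Xie et al. (2019) bounds the error of the average DeGTFW iterate by $\mathcal O(LR^2/((1-\beta)^2T))$. That bound is therefore optimal up to a constant when $\beta$ is bounded away from one. The dependence on $T$ in their stochastic theorem is optimal up to its factor $\log T$.

### 5.2 Analysis of DePFW

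Algorithm 2 is analyzed under the conditions
$$h(y)\le H,\qquad\langle y,p\rangle\le2H,\qquad r^2R^2\le2\kappa H^2.\tag{5}$$

**Lemma 3.** *Under (5), Algorithm 2 returns a step or a certificate. Its expected number of iterations is $\mathcal O\big(\epsilon^{-5}\ln(2d)\,[k/n+\Delta(d^{1/3}+\delta^2d)]\big)$.*

**Lemma 4.** *Algorithm 1 receives at most $IJ$ certificates. In every trial, $b\le(1-\epsilon)u$, $y\le\nabla F(b)\le g$, $h(g)\le H$, and (5) holds.*

The next lemma connects the game to the objective. It uses diminishing returns for the part of $v$ below $p$, and smoothness for the part above $p$.

**Lemma 5.** *In every trial and for every $v\in\mathcal C$, $F(b+\eta v)-F(b)\ge\eta P(v)$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $0<\epsilon\le1/66$ and $\delta\le\epsilon$. DePFW gives all nodes the same point $\hat x\in\mathcal C$, with $F(\hat x)\ge(1-1/e-39\epsilon)\mathrm{OPT}$. Its expected number of iterations is*
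$$\mathcal O\Big(\epsilon^{-8}\ln^4\frac{2d\kappa}\epsilon\cdot\Big[\frac kn+\Delta\big(d^{1/3}+\delta^2d\big)\Big]\Big).$$
*Each node evaluates $\mathcal O(\epsilon^{-3}\ln^3(2d\kappa/\epsilon))$ exact local gradients.*

We have not optimized the powers of $\epsilon$. For a fixed ratio, the two theorems combine as follows.

**Theorem 3.** *Fix $\gamma\in(0,1-1/e)$. There is $\delta_0>0$, depending only on $\gamma$, with the following property. Let $\delta\le\delta_0$, and let $T^*$ be the least $T\ge1$ for which some $(T,1)$-method on the given network has ratio $\gamma$ on $\mathcal I(d,\kappa,\delta)$. Then*
$$\tilde\Omega(\bar T)\le T^*\le\tilde{\mathcal O}(\Delta\bar T),\qquad\bar T=\frac kn+\min\{k,\ d^{1/3}+\delta^2d\}.$$
*In particular, $T^*=\tilde\Theta(\bar T)$ when $\Delta$ is polylogarithmic.*

## 6 Conclusion

In high dimension, no method with one linear program per node and iteration improves the $1/T$ rate of gradient tracking Frank-Wolfe. In the setting of Theorem 3, on networks of polylogarithmic diameter, the speedup is linear up to about $\max\{1,k/(d^{1/3}+\delta^2d)\}$ nodes and then stops, up to logarithmic factors. It remains open whether the term $d/B^2$ in (4) can be attained with many local calls per round. The exact dependence on the topology for networks of large diameter is also open.

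## Appendix A: Proofs for Section 5.1

### Proof of Lemma 1

In a graded instance the oracle is exact. In a flat instance, every score is within $\theta h_0(c)$ of the true support value. The answer therefore has value at least $h(c)-2\theta h_0(c)$. This is at least $h(c)-\delta h(|c|)$, since $2\theta=\delta$ and $h_0(c)\le h(c)\le h(|c|)$.

Let $i$ be a block of layer $t$ that is not low, and let $i'$ lie in a later layer. Ties favor smaller indices, so it suffices to bound the score of $i'$ by that of $0$ or $i$.

In a flat instance, the score of $i$ is at least $\mu(c)$ and that of $i'$ is at most $\mu(c)$.

In a graded instance, suppose that $i'$ outscores $0$. Then $h_0(c)<2\langle c^+,\chi_{i'}\rangle$, and hence
$$\langle c^+,\chi_i\rangle\ge\langle c^+,\chi_{i'}\rangle-2\theta h_0(c)\ge(1-4\theta)\langle c^+,\chi_{i'}\rangle.$$
Finally, $a_i(1-4\theta)\ge a_i-8\theta=a_i-1/B\ge a_{i'}$. ∎

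### Proof of Lemma 2

Fix the random choices of the method, and define its behavior arbitrarily on impossible sequences of answers.

For fixed $c$, the quantity $\langle c^+,\chi_i\rangle$ is a sum of independent terms. The term of row $r$ lies in $[0,\max_jc^+_{rj}]$. By Hoeffding's inequality, a block is high with probability at most $\exp(-\theta^2\gamma^2s/32)\le e^{-\lambda}$. The same bound holds for being low.

In the truncated run, the queries of round $t$ are independent of the layers after $t$. So the probability that some query has a high block in a layer after its round is at most $nBKm\,e^{-\lambda}$.

The queries of round $t$ do depend on layer $t$. To handle this, fix a round $t$ and a node, and condition on the layers before $t$. This fixes the node's state at the start of the round.

A *pattern* is a sequence of fewer than $K$ symbols, each either a block index of layer $t$ or the symbol $*$. There are at most $(3K)^K$ patterns. Given a pattern, simulate the node as follows. For a symbol $i$, answer with the prescribed maximizer over $\mathcal C_i$. For the symbol $*$, answer with $O_{t-1}$. Consider the next query after the pattern ends.

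This query depends only on the blocks named in the pattern. At least $K$ blocks of layer $t$ are not named. They are independent of the query and of each other, so all of them are low with probability at most $e^{-\lambda K}$.

Every query of this node in round $t$ of the truncated run arises from some pattern. A union bound over nodes, rounds and patterns shows that the probability that some query finds its whole layer low is at most
$$nB(3Ke^{-\lambda})^K\le3nBKe^{-\lambda}.$$

Since $BK\le m/16$, the two failure probabilities sum to at most $nBK(m+3)e^{-\lambda}\le1/32$. Outside these events, Lemma 1 gives $O(c)=O_t(c)$ for every query $c$ of round $t$. The two runs then coincide by induction. ∎

### Proof of Theorem 1

If $d>16ms$, add coordinates that vanish on $\mathcal C$ and do not affect $F$.

*The optimum.* Call a coordinate covered if some block has a 1 there. Count the pairs of blocks that choose the same position, summed over rows. The expectation is $s\binom m2/(16m)\le sm/32$. By Markov's inequality, at least $4sm/5$ coordinates are covered with probability at least $27/32$. Call the instance *good* in that case. Since $\frac1m\sum_i\chi_i\in\mathcal C$, a good instance satisfies
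$$\mathrm{OPT}\ge\frac45\Big(1-\frac1e\Big)s\ge\frac s2,\qquad LR^2=4ms\le8m\,\mathrm{OPT}.\tag{6}$$
So it belongs to $\mathcal I(d,\kappa,\delta)$.

*The output.* The output $x$ of the truncated run is independent of layer $B+1$. Condition on the first $B$ layers and on the method's random choices. We may assume $x\in\mathcal X$, since otherwise $x$ is infeasible.

Let $\Sigma$ be the sum of $\phi(x_{rj})$ over the coordinates not covered by the first $B$ layers. The last layer covers each such coordinate with probability at most $1/16$. Hence, with probability at least $7/8$, the coordinates covered by no block contribute at least $\Sigma/2$.

If $x\in\mathcal C$, its mass on those coordinates comes from $\mathcal C_0$ alone. By Cauchy-Schwarz, that mass is at most $\gamma s/8$. Since $\phi(t)\le\min\{t,1/m\}$, we get $\Sigma\le\gamma s/4$ and
$$F(x)\le\frac{2BKs}m+\frac{\gamma s}4\le\frac{3\gamma s}8.$$
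On a good instance this is less than $\gamma\,\mathrm{OPT}$.

By Lemma 2, the probability that the instance is good and the true run succeeds is at most $1/32+1/8=5/32$. Some good instance therefore has success probability at most $5/27<1/5$.

*Inequality (4).* We have $m\le17BK/\gamma$ and $\theta\ge(\delta+1/B)/10$. Suppose that (4) fails for a sufficiently small $c_\gamma$. Then $8m\le\kappa$ and $m\le d$. It follows that $\lambda\le2\ln(2nd)$, and so
$$16ms=\mathcal O\Big(\frac{BK\ln(2nd)}{\gamma^3(\delta+1/B)^2}\Big),$$
which is at most $d$ for small $c_\gamma$. The first part now shows that the method does not have ratio $\gamma$. ∎

### Proof of Corollary 1

Apply Theorem 1 with $\gamma=1/4$, $\delta=0$, $K=1$ and $B=T$. Then $m=64T$ and $d=16ms=\mathcal O(T^3\ln(2nT))$. Also $\|\nabla F(0)\|=4\sqrt{ms}\le LR$. The expected value of the output is at most $(\frac15+\frac45\cdot\frac14)\mathrm{OPT}=0.4\,\mathrm{OPT}$. By (6), $\mathrm{OPT}\ge LR^2/(512T)$. The claim follows from $(0.6-1/e)/512>1/2300$. ∎

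## Appendix B: Proofs for Section 5.2

### Proof of Lemma 3

We analyze one attempt, and let $N_{\rm int}$ be its number of interrupted phases.

*Geometry.* Let $z\in Z$. Coordinates with $\sigma_j=y_j$ satisfy $0\le z_j\le1$. The others have $\sigma_j=r/\sqrt d$, so their squares sum to at most $d$. For $v\in\mathcal C$, we have $\|\sigma\circ v\|\le\min\{\langle y,v\rangle,rR/\sqrt d\}$. With (5), this gives
$$\|z\|^2\le2d,\qquad\|\sigma\circ v\|^2\le2kH^2/d.\tag{7}$$

*Reweighting.* Put $y_\tau=y-\sigma\circ w_\tau$, so $0\le y_\tau\le y$. Let $\mathbb E_\tau$ denote expectation given the samples before $\tau$. These samples determine $w_\tau$, $\zeta_\tau$ and the current $Y$. The stopping rule ensures $\|\zeta_\tau\|\le1$.

The weight $\omega_\tau$ is the density of $\mathcal N(\zeta_\tau,I_d)$ with respect to $\mathcal N(0,I_d)$. Moreover $c+\nu\sigma\circ\zeta_\tau=Y+Ny_\tau$. Therefore
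$$\mathbb E_\tau\omega_\tau=1,\qquad\mathbb E_\tau\omega_\tau^2\le e,\qquad\mathbb E_\tau[\omega_\tau v_\tau]=\hat v_\tau:=\mathbb E_\xi\,O(Y+Ny_\tau+\nu\sigma\circ\xi).\tag{8}$$

*The potential.* Let $\Phi(Y)=\mathbb E_\xi h(Y+\nu\sigma\circ\xi)$. This function is convex, and $\Phi\ge h$ by Jensen's inequality. Since $\sigma\le y$ and $\mathbb E\|\xi\|_\infty\le\ell$, we have $\Phi(0)\le\epsilon MH$.

Let $c'=Y+Ny_\tau+\nu\sigma\circ\xi$. Since $0\le Y\le My$, we have $\mathbb E_\xi h(|c'|)\le(M+N+\nu\ell)H\le3MH$. Assumption 2 gives
$$h(c')-h(c'-Ny_\tau)\le N\langle y_\tau,O(c')\rangle+\delta h(|c'|).$$
Take expectations and use $\delta M/N=\delta A\le\epsilon$ to get
$$\Phi(Y+Ny_\tau)-\Phi(Y)\le N\big(\langle y_\tau,\hat v_\tau\rangle+3\epsilon H\big).$$

For a phase with $S\le N$ samples,
$$Y+\sum_\tau y_\tau=\Big(1-\frac SN\Big)Y+\frac1N\sum_\tau(Y+Ny_\tau).$$
By convexity, the phase raises $\Phi$ by at most $\sum_\tau(\langle y_\tau,\hat v_\tau\rangle+3\epsilon H)$. The final value of $Y$ is $M(y-\bar q)$. Define
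$$\psi_\tau(z)=\omega_\tau\langle y-\sigma\circ z,v_\tau\rangle+\langle\sigma\circ z,p\rangle,$$
an affine function with gradient $f_\tau$. Summing over phases, adding $M\langle\bar q,p\rangle$ and using (8), we obtain
$$M\,\mathbb EU(\bar q)\le\mathbb E\sum_{\tau=1}^M\psi_\tau(w_\tau)+4\epsilon MH.\tag{9}$$

*Regret within a phase.* Let the phase move $z$ to $z'$, and let $w_{\rm end}$ be its last value of $w$. Write $w_\tau'=\Pi_Z(w_\tau-2\alpha f_\tau)$. Optimality of this projection gives
$$\langle f_\tau,w'_\tau-z'\rangle\le\frac{\|w_\tau-z'\|^2-\|w'_\tau-z'\|^2-\|w_\tau-w'_\tau\|^2}{4\alpha}.$$
Young's inequality gives
$$\langle f_\tau,w_\tau-w'_\tau\rangle\le\langle\sigma\circ p,w_\tau-w'_\tau\rangle+\alpha\omega_\tau^2\|\sigma\circ v_\tau\|^2+\frac{\|w_\tau-w'_\tau\|^2}{4\alpha}.$$
Over the phase, the terms containing $p$ telescope to at most $\langle y,p\rangle\le2H$. For every $z^*\in Z$, the projection that defines $z'$ gives
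$$\sum_\tau\langle f_\tau,z'-z^*\rangle\le\frac{\|z-z^*\|^2-\|z'-z^*\|^2-\|z-z'\|^2}{2\alpha}.$$
Add these inequalities and use $\|z-z'\|^2+\|w_{\rm end}-z'\|^2\ge\frac12\|w_{\rm end}-z\|^2$. The result is
$$\sum_\tau\langle f_\tau,w_\tau-z^*\rangle\le\frac{\|z-z^*\|^2-\|z'-z^*\|^2}{2\alpha}+\alpha\sum_\tau\omega_\tau^2\|\sigma\circ v_\tau\|^2+2H-\frac{\|w_{\rm end}-z\|^2}{8\alpha}.\tag{10}$$

*Summing over phases.* In an interrupted phase, the last fraction in (10) exceeds
$$\Lambda:=\frac{\nu^2}{8\alpha N^2}=\frac{\epsilon^3A^2MH}{8\ell^2d}\ge4H.$$
The last two terms of (10) then sum to at most $-\Lambda/2$. There are at most $A$ other phases, and $A\le\epsilon M$ because $A^3\le d$. These phases contribute at most $2\epsilon MH$.

By (7), the telescoping terms total at most $d/\alpha=\epsilon MH$. By (7) and (8), the terms with $\omega_\tau^2$ have total expectation at most $2ekH/\epsilon\le6\epsilon MH$. Since (10) holds for all $z^*$ on every sample path,
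$$\mathbb E\sum_\tau\psi_\tau(w_\tau)\le\mathbb E\min_{z^*\in Z}\sum_\tau\psi_\tau(z^*)+9\epsilon MH-\frac\Lambda2\,\mathbb EN_{\rm int}.\tag{11}$$

The minimum in (11) is at most $MP(\bar v)+H|\sum_\tau\omega_\tau-M|$. The variables $\omega_\tau-1$ are martingale differences, so (8) and $M\ge\epsilon^{-2}$ give
$$\mathbb E\Big|\sum_\tau\omega_\tau-M\Big|\le\sqrt{(e-1)M}\le2\epsilon M.$$
Combining this with (9) and (11),
$$\mathbb E[U(\bar q)-P(\bar v)]+\frac\Lambda{2M}\,\mathbb EN_{\rm int}\le15\epsilon H.\tag{12}$$

*Correctness.* The gap $U(\bar q)-P(\bar v)$ is nonnegative. By (12), it is at most $30\epsilon H$ with probability at least $1/2$. In that event, either $\bar v$ is a step or $U(\bar q)<(1-3\epsilon)H$, so one of the tests passes. Whenever the second test passes, Assumption 2 gives $U(\bar q)\le(1-3\epsilon)H+\delta H$. So $\bar q$ is then a certificate.

*Cost.* Inequality (12) also gives $\mathbb EN_{\rm int}\le240\ell^2d/(\epsilon^2A^2)$. An attempt takes $\mathcal O(M/n+\Delta(A+N_{\rm int}))$ iterations. We have $A\le d^{1/3}$ and $d/A^2\le4(d^{1/3}+\delta^2d/\epsilon^2)$, which yields the stated bound for one attempt. Attempts are independent, so Wald's identity loses at most a factor of two. ∎

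### Proof of Lemma 4

Let $H_0$ be the initial value of $H$, so $H_0\le(2+\kappa)V_0$. After $IJ$ certificates, $H\le(1-\epsilon)^JH_0\le\epsilon V_0$ and the loop stops. In any trial we therefore have $b\le(t+IJ\eta_0)u\le(1-\epsilon)u$. Since $\eta\le\epsilon$, all points used lie in $\mathcal X$. The point $b$ only increases, so $y\le\nabla F(b)\le g$.

Suppose that $h(g)\le H$. Then $h(y)\le H$ and $\langle y,p\rangle\le\langle g,p\rangle\le2H$. The loop condition gives $H>\epsilon LR^2/\kappa$, so $r^2R^2=2\eta LR^2H\le2\kappa H^2$. This proves (5).

It remains to prove $h(g)\le H$ by induction. It holds initially by Assumption 2. Consider the $I$ certificates $q^1,\dots,q^I$ received for one pair $(g,H)$, with the corresponding $y^i,p^i,\pi^i$. If $g=0$, there is nothing to prove.

Otherwise, track the sum of $e^{\rho_j}$ over the support of $g$. Since $e^a\le1+2a$ on $[0,1]$, certificate $i$ multiplies this sum by at most
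$$1+2\sum_j\pi^i_jq^i_j/g_j=1+\langle q^i,p^i\rangle/H.$$
Hence $\sum_iq^i_j/g_j\le\ln d+\sum_i\langle q^i,p^i\rangle/H$ for every $j$ in the support. Let $v\in\mathcal C$. Multiply by $g_jv_j$, sum over $j$, and use $\langle g,v\rangle\le H$ to obtain
$$\sum_i\langle q^i,v-p^i\rangle\le H\ln d\le\epsilon IH.$$

The new vector $g'=\nabla F(b)$ satisfies $g'\le y^i$ for every $i$. Indeed, certificate $i$ moved $b$ to the point where $y^i$ was evaluated. Thus
$$\langle g',v\rangle\le\langle y^i,v\rangle\le U(q^i)+\langle q^i,v-p^i\rangle.$$
Averaging over $i$ gives $\langle g',v\rangle\le(1-2\epsilon)H+\epsilon H=(1-\epsilon)H$. ∎

### Proof of Lemma 5

Put $b'=b+\eta(v\wedge p)$ and $q=y\wedge\big(\eta L(v-p)^+\big)$. Then $b'+q/L\le b+\eta v$. Since $b'\le b+\eta(p\wedge u)$, the gradient is at least $y$ on the segment from $b$ to $b'$. Monotonicity and smoothness give
$$F(b+\eta v)-F(b)\ge\Gamma:=\eta\langle y,v\wedge p\rangle+\frac{\langle y,q\rangle}L-\frac{\|q\|^2}{2L}.$$

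The vector $q$ vanishes where $v_j\le p_j$. In every coordinate, either $q_j=y_j$ or $q_j=\eta L(v_j-p_j)^+$. Hence
$$\Psi(v,q)=\langle y,v\wedge p\rangle+\langle y-q,(v-p)^+\rangle=\langle y,v\wedge p\rangle+\frac{\langle y-q,q\rangle}{\eta L}.$$
It follows that $\Gamma=\eta\Psi(v,q)+\|q\|^2/(2L)$.

We also have $\Gamma\le\eta\langle y,v\rangle\le\eta H$ and $\Psi(v,q)\ge0$. So $\|q\|^2\le2\eta LH=r^2$, which means $q\in\mathcal Q$. Therefore $\Gamma\ge\eta P(v)$. ∎

### Proof of Theorem 2

*Feasibility.* At all times $t\le1$, and $x+(1-t)v_0$ is a convex combination of points of $\mathcal C$. In particular, $F(x)\le\mathrm{OPT}$.

*The estimate $V$.* Smoothness and $F(0)\ge0$ give $h(\nabla F(0))\le\mathrm{OPT}+LR^2/2$. Hence $H_0\le(2+\kappa)\mathrm{OPT}$ and $V_0\le\mathrm{OPT}$. By Lemma 5, a step raises $F(b)$ by at least $(1-33\epsilon)\eta H\ge\eta H/2$. Since $x\le b$, it raises $F(x)$ by at least as much as it raises $F(b)$. Thus $V\le V_0+F(x)\le2\,\mathrm{OPT}$.

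*The cost of certificates.* A certificate raises $F(b)$ by at most
$$\eta\langle g,p\rangle\le2\eta H\le2\eta_0V\le4\eta_0\mathrm{OPT}.$$
There are at most $IJ$ certificates, and steps do not increase $F(b)-F(x)$. Therefore
$$F(b)-F(x)\le4\epsilon\,\mathrm{OPT}.\tag{13}$$

*The ratio.* By (2) and the proof of Lemma 4, $\mathrm{OPT}-F(b)\le H$ throughout. If the loop ends with $H\le\epsilon V_0$, then $F(b)\ge(1-\epsilon)\mathrm{OPT}$.

Otherwise it ends with $t>1-2\epsilon$. Each step multiplies $(\mathrm{OPT}-F(b))^+$ by at most $1-(1-33\epsilon)\eta$, and certificates do not increase this quantity. So
$$\mathrm{OPT}-F(b)\le e^{-(1-33\epsilon)(1-2\epsilon)}\mathrm{OPT}\le(1/e+35\epsilon)\mathrm{OPT}.$$
In both cases, (13) and monotonicity give the stated ratio.

*The number of trials.* Steps with $V\ge H$ have $\eta=\eta_0$, so there are at most $1/\eta_0$ of them. Every other step multiplies $V$ by $1+\eta_0/2$, and occurs only while $V<H\le(2+\kappa)V_0$. The number of trials is therefore
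$$\mathcal O\Big(IJ+\frac{\ln(2+\kappa)}{\eta_0}\Big)=\mathcal O\Big(\epsilon^{-3}\ln^3\frac{2d\kappa}\epsilon\Big).$$
Each trial uses at most two global gradients and one call to Algorithm 2. Lemma 3 completes the proof. ∎

### Proof of Theorem 3

*Lower bound.* Apply (4) with $K=1$ and $B=T^*$. Either $T^*\ge c_\gamma\kappa$, or both
$$T^*\ge\frac{c_\gamma\delta^2d}{\ln(2nd)}\qquad\text{and}\qquad(T^*)^3\ge\frac{c_\gamma d}{\ln(2nd)}.$$
Hence $T^*=\tilde\Omega(\min\{k,d^{1/3}+\delta^2d\})$.

A single node can simulate the network with all $F_i=F$, using one round and $nT^*$ calls. Applying (4) to this simulation gives $nT^*=\tilde\Omega(k)$. The two bounds together give $T^*=\tilde\Omega(\bar T)$.

*Upper bound.* Take $\delta_0=\epsilon=\min\{1/66,(1-1/e-\gamma)/39\}$. Note that $d^{1/3}+\delta^2d\le2d$.

If $\kappa>d^{1/3}+\delta^2d$, run DePFW and stop it after three times the bound of Theorem 2. By Markov's inequality, it finishes with probability at least $2/3$. The cost is $\tilde{\mathcal O}(\Delta\bar T)$.

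Otherwise $\kappa=\mathcal O(\bar T)$. The leader then runs the method of Bian et al. (2017), namely $x\leftarrow x+O(\nabla F(x))/S$, for $S=\lceil\kappa/\epsilon\rceil$ steps from the origin. By (2), Assumption 2 and smoothness, each step gains at least
$$\frac{1-\delta}S\big(\mathrm{OPT}-F(x)\big)-\frac{LR^2}{2S^2}.$$
The final point lies in $\mathcal C$ and has value at least $(1-e^{-(1-\delta)}-\epsilon/2)\mathrm{OPT}\ge\gamma\,\mathrm{OPT}$. The cost is $\mathcal O(\Delta\kappa)=\mathcal O(\Delta\bar T)$ iterations. ∎
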